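\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\PN}{$\mathcal{P}_N$}
\newcommand{\PI}{$\mathcal{P}_\infty$}
\newcommand{\coll}{\operatorname{coll}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{A Zero--Two Law for Common Randomness in Static Mean-Field Games between Two Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much common randomness a team needs in a static mean-field game against another team. The information structure is arbitrary, provided that observations are conditionally i.i.d.\ within each team and conditionally independent across teams. Action sets are compact, and costs are bounded and continuous in the actions. There are exactly two cases. If the members of a team can nearly agree on a bit that the opposing mean field cannot predict, then their common randomness can be removed from any symmetric approximate equilibrium at arbitrarily small loss. Otherwise, for every $\alpha<2$, there is a Lipschitz game on the same information structure in which they need $\alpha\log_2(1/\epsilon)-O(1)$ common bits in every symmetric $\epsilon$-equilibrium. In Lipschitz games, $2\log_2(1/\epsilon)+O(1)$ bits always suffice to approximate a given symmetric equilibrium to within $\epsilon$. Sanjari, Saldi and Y\"uksel stated that no common randomness is needed under an absolute continuity condition. We show that every information structure satisfying their condition is in the second case, so that their theorem is false as stated. We replace it with a necessary and sufficient condition for the existence of symmetric, independently randomized approximate equilibria in all zero-sum games. Under absolute continuity between the two teams only, the same condition covers general-sum games.
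\end{abstract}

\section{Introduction.}

A team is a group of decision makers (DMs) who share a cost but not their observations. When two teams play against each other, each may have to be unpredictable as a whole. Independent randomization by the DMs averages out in a large team, so the natural remedy is a random variable that is shown to all DMs of the team and to nobody else. Such common randomness convexifies the set of team policies \cite{HY}, and equilibria can fail to exist without it \cite{AB}. It must, however, be supplied from outside. This paper asks when a large team can do without it, and how many bits are needed when it cannot.

Our starting point is the work of Sanjari, Saldi and Y\"uksel \cite{SSY}. Their main theorem \cite[Theorem 3]{SSY} states that, under an absolute continuity condition on the observations, the mean-field game has a Nash equilibrium (NE) in symmetric, independently randomized policies.\footnote{All references to statements and proofs in \cite{SSY} are to the arXiv version of October 2022.} The fixed-point step of its proof holds a team's own mean field fixed when computing that team's best response. A deviation by the whole team moves this mean field, and the theorem is false as stated (Example~\ref{ex:1}). We show that its conclusion fails on \emph{every} information structure that it covers, even for approximate equilibria, and we identify the information structures on which the approximate version is true.

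Several later papers study games among large teams. Guan, Afshari and Tsiotras \cite{GAT} already observed that a NE may fail to exist in a finite-state model with mean-field sharing, and they obtained $O(N^{-1/2})$ guarantees for the upper and lower values. Approximation theorems for models in which the mean field is observed appear in \cite{SKM,SSL}. Lambrecht and Lauri\`ere \cite{LL} prove the existence of equilibria in mean-field type games when each team has an atomless source of common randomness. Brice, Henzinger and Thejaswini \cite{BHT} study finite teams whose members share prescribed sources. To our knowledge, no earlier work characterizes the information structures that make common randomness unnecessary, or bounds the required amount from below on every other information structure.

Removing common randomness is a form of purification. For individual players, conditionally atomless signals allow approximate purification \cite{AKRRW}, while exact pure equilibria may fail to exist with infinite action sets \cite{KRS}. For teams two further difficulties arise. Teammates must agree on a bit extracted from different noisy observations, as in \cite{GK,Wit}, and the opponent can combine many observations through its mean field. Our upper bound on the number of bits uses the sampling method of \cite{Alt,LMM}. The main work is the matching lower bound, which has to hold for an information structure about which nothing is known except that a certain kind of bit cannot be extracted from it.

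\subsection{Contributions.}

All results concern static games between two teams with conditionally i.i.d.\ observations.
\begin{enumerate}
\item In Theorem~\ref{thm:law} we prove a zero--two law. On each information structure, the worst case over Lipschitz games of the number of common bits that a team needs for accuracy $\epsilon$, in units of $\log_2(1/\epsilon)$, is exactly $0$ or exactly $2$. It is $0$ precisely when the team has what we call hidden coins. In finite games the lower bound also applies to asymmetric policies.
\item In Theorem~\ref{thm:poincare} we show that the absence of hidden coins is equivalent to a Poincar\'e-type inequality. This turns a qualitative obstruction into the sharp exponent.
\item In Theorem~\ref{thm:exist} we give a necessary and sufficient condition for the approximate form of \cite[Theorem 3]{SSY}. It covers all zero-sum games, and all general-sum games under absolute continuity between the teams. We also show that the exact form holds on no information structure.
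\item In Theorem~\ref{thm:dom} we show that the exponent is $2$ under the assumptions of \cite{SSY}. In Theorem~\ref{thm:bits} we compute it for all information structures given by independent noisy bits, where both values occur.
\end{enumerate}

\section{Problem formulation.}

\subsection{Information structures and policies.}

The teams are indexed by $i\in\{1,2\}$, and $j$ always denotes the opponent of $i$. An \emph{information structure} (IS) consists of standard Borel spaces $\Omega_0,\Y^1,\Y^2$, a random state $\omega_0$ with law $\Prob^0$ on $\Omega_0$, and stochastic kernels $W^i(dy|\omega)$. DM $k$ of team $i$ observes $y^i_k$. Given $\omega_0$, all observations are independent and $y^i_k$ has law $W^i(\cdot|\omega_0)$. We write $\nu^i$ for the law of $y^i_1$ and put
\[
T_i\varphi(\omega):=\int\varphi(y)\,W^i(dy|\omega).
\]
All functions and kernels below are Borel.

Let $\U^i$ be the action set of team $i$. A \emph{policy} $\pi^i$ consists of a random variable $z^i$ in a standard Borel space, called the \emph{common randomness}, and kernels $\gamma^i_{k,z}(du|y)$ that are jointly measurable in $(z,y)$. The variables $z^1$ and $z^2$ are independent of each other and of the state and observations. Given all of these, the actions are independent and $u^i_k\sim\gamma^i_{k,z^i}(\cdot|y^i_k)$. These are the randomized policies of \cite{SSY}.

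A policy is \emph{symmetric} if its kernels do not depend on $k$, and \emph{private} if $z^i$ is constant. Symmetric private policies form the set $L^i_{\sf PR,SYM}$ of \cite{SSY}. We identify them with the set $\Gamma^i$ of kernels from $\Y^i$ to $\U^i$.

We measure common randomness by
\[
\coll(\pi^i):=\Prob(z^i=\tilde z^i),
\]
where $\tilde z^i$ is an independent copy of $z^i$. The Shannon entropy in bits satisfies $H(z^i)\ge\log_2(1/\coll(\pi^i))$ by Jensen's inequality. Here $H(z^i)=\infty$ if $z^i$ is not discrete.

\subsection{Static games.}

A \emph{game} on an IS consists of nonempty compact Euclidean sets $\U^i$, weakly continuous maps $\Xi^i:\mathcal P(\U^i)\to\mathbb R^{d_i}$, and bounded costs $c^i(\omega,u,\xi^1,\xi^2)$ that are continuous in $(u,\xi^1,\xi^2)$. Put
\[
\bar c^{\,i}(\omega,\mu^1,\mu^2):=\int c^i\big(\omega,u,\Xi^1(\mu^1),\Xi^2(\mu^2)\big)\,\mu^i(du).
\]
Costs can be made nonnegative by adding constants. The game is \emph{zero-sum} if $\bar c^{\,1}+\bar c^{\,2}=0$. It is \emph{Lipschitz} if $\Xi^i(\mu)=\int\vartheta^i\,d\mu$ for continuous functions $\vartheta^i$, and each $c^i(\omega,\cdot)$ is Lipschitz uniformly in $\omega$.

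In the finite game \PN, team $i$ has $N_i$ DMs, $N:=\min(N_1,N_2)$, and team $i$ minimizes
\[
J^i_N(\pi^1,\pi^2):=\E\,\bar c^{\,i}\Big(\omega_0,\frac1{N_1}\sum_{k=1}^{N_1}\delta_{u^1_k},\frac1{N_2}\sum_{k=1}^{N_2}\delta_{u^2_k}\Big).
\]
In the mean-field game \PI, the teams are countably infinite and the costs are $J^i_\infty:=\limsup_{N\to\infty}J^i_N$.

\begin{definition}
A policy profile is an \emph{$\epsilon$-NE} if neither team can lower its cost by more than $\epsilon$ by changing its policy. Deviations may be asymmetric and may use any common randomness. A NE is a $0$-NE.
\end{definition}

\begin{example}\label{ex:1}
Suppose that the DMs observe nothing, $\U^i=[-1,1]$, $\Xi^i$ is the mean, $c^2=(\xi^1-\xi^2)^2$ and $c^1=4-c^2$. Under symmetric private policies the limiting means $m^1,m^2$ are deterministic. Team 2 can gain $(m^1-m^2)^2$ by playing $m^1$. Team 1 can gain at least $1-(m^1-m^2)^2$ by playing the endpoint farther from $m^2$. Hence \PI\ has no symmetric private $\epsilon$-NE for $\epsilon<1/2$. This game satisfies the assumptions of \cite[Theorem 3]{SSY} and, with horizon one, those of its dynamic counterpart \cite[Theorem 6]{SSY}.
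\end{example}

\subsection{Problems studied.}

We fix the IS, let the game vary, and ask two questions.
\begin{enumerate}[label=\roman*)]
\item \emph{How many common bits does a team need in an $\epsilon$-NE?} This is answered in Theorem~\ref{thm:law}.
\item \emph{On which ISs does every game have symmetric private approximate equilibria?} This is answered in Theorem~\ref{thm:exist}, for zero-sum games in general and for general-sum games under Assumption~\ref{as:ac}.
\end{enumerate}

\section{Common Randomness in Static Games.}

\subsection{Reduction to representative DMs.}

For $\gamma\in\Gamma^i$, let $\mu_\gamma(\omega):=\int\gamma(\cdot|y)\,W^i(dy|\omega)$. Define
\[
V^i(\gamma^1,\gamma^2):=\E\,\bar c^{\,i}\big(\omega_0,\mu_{\gamma^1}(\omega_0),\mu_{\gamma^2}(\omega_0)\big),
\]
and extend $V^i$ to symmetric policies by averaging over $z^1$ and $z^2$. When convenient, we list the argument of team $i$ first. For a policy $\pi^i$ of $N_i$ DMs, let $\bar\pi^i$ be the symmetric policy with the same $z^i$ and with kernel $N_i^{-1}\sum_k\gamma^i_{k,z}$. The next lemma is a routine law of large numbers, proved in Appendix~\ref{app:red}.

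\begin{lemma}\label{lem:red}
For every game there are numbers $\delta_N\to0$ such that $|J^i_N(\pi)-V^i(\bar\pi)|\le\delta_N$ for all profiles $\pi$. For Lipschitz games, $\delta_N=O(N^{-1/2})$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item A symmetric profile $\pi$ is an $\epsilon$-NE for \PI\ if and only if $V^i(\pi)\le V^i(\gamma,\pi^j)+\epsilon$ for both $i$ and all $\gamma\in\Gamma^i$. In that case it is an $(\epsilon+2\delta_N)$-NE for \PN.
\item If $\pi$ is any $\epsilon$-NE for \PN, then $\bar\pi$ is an $(\epsilon+2\delta_N)$-NE for \PI.
\end{enumerate}
\end{lemma}

\subsection{Hidden coins.}

A \emph{test} for team $i$ is a pair $\tau=(\mathcal H,n)$, where $\mathcal H$ is a nonempty finite set of functions $\Omega_0\to[-1,1]$ and $n\ge1$. Let $\mathcal T_\tau$ be the set of all functions
\[
t=h\prod_{k=1}^nT_jg_k,\qquad h\in\mathcal H,\quad g_k:\Y^j\to[-1,1].
\]
This set is closed under a change of sign. For bounded $\varphi:\Y^i\to\mathbb R$, define the seminorms
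\[
D(\varphi):=\E\big|\varphi(y^i_1)-\varphi(y^i_2)\big|,\qquad
\|\varphi\|_\tau:=\sup_{t\in\mathcal T_\tau}\E\big[\varphi(y^i_1)\,t(\omega_0)\big].
\]
The first measures the disagreement between two teammates. The second measures how well $n$ opponents, helped by finitely many features of the state, can correlate with $\varphi$. If $f$ takes values in $\{\pm1\}$, then
\begin{equation}\label{eq:Df}
D(f)=2\,\Prob\big(f(y^i_1)\ne f(y^i_2)\big)=1-\E\big[(T_if(\omega_0))^2\big].
\end{equation}

\begin{definition}
Team $i$ \emph{has hidden coins} if for every test $\tau$ and every $\delta>0$ there is $f:\Y^i\to\{\pm1\}$ with $D(f)+\|f\|_\tau\le\delta$.
\end{definition}

This is a property of the IS alone.

\subsection{The zero--two law.}

The following theorem is our main result. Parts (i) and (iii) are proved in Appendix~\ref{app:upper}, and part (ii) in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:law}
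Fix an IS and a team $i$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that team $i$ has hidden coins. In any game, let $(\pi^1,\pi^2)$ be a symmetric $\epsilon$-NE for \PI, and let $\delta>0$. Then $\pi^i$ can be replaced by a symmetric private policy so that the new profile is an $(\epsilon+\delta)$-NE and both costs change by at most $\delta$.
\item Suppose that team $i$ does not have hidden coins. For every $\alpha\in(0,2)$ there are a constant $C$ and a Lipschitz game on this IS, having a symmetric NE for \PI, such that
\begin{align*}
\coll(\pi^i)&\le C\epsilon^\alpha&&\text{in every symmetric $\epsilon$-NE for \PI},\\
\coll(\pi^i)&\le C(\epsilon+N^{-1/2})^\alpha&&\text{in every $\epsilon$-NE for \PN, symmetric or not}.
\end{align*}
\item For every Lipschitz game there is a constant $C$ with the following property. In any symmetric $\epsilon$-NE for \PI, and for any $K\ge1$, the policy $\pi^i$ can be replaced by a symmetric policy whose common randomness is uniform on $K$ points. The new profile is an $(\epsilon+CK^{-1/2})$-NE for \PI\ and an $(\epsilon+CK^{-1/2}+CN^{-1/2})$-NE for \PN.
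\end{enumerate}
\end{theorem}

To express this as one number, let $B^i(\epsilon)$ be the infimum of $H(z^i)$ over the symmetric $\epsilon$-NE for \PI. Define
\[
\kappa^i:=\sup\ \limsup_{\epsilon\downarrow0}\frac{B^i(\epsilon)}{\log_2(1/\epsilon)},
\]
where the supremum is over the Lipschitz games on the IS that have a symmetric $\epsilon$-NE for every $\epsilon>0$. Theorem~\ref{thm:law} gives
\[
\kappa^i=\begin{cases}0&\text{if team $i$ has hidden coins},\\2&\text{otherwise}.\end{cases}
\]
Thus no IS lowers the leading term of the worst-case requirement without eliminating the requirement altogether. At accuracy $O(N^{-1/2})$ in \PN, the game in part (ii) needs $\frac\alpha2\log_2N-O(1)$ bits, while $\log_2N$ bits suffice by part (iii).

The lower bound rests on the next theorem, proved in Appendix~\ref{app:poincare}.

\begin{theorem}\label{thm:poincare}
Let $1<p<2$. Team $i$ fails to have hidden coins if and only if there are a set $B\subseteq\Y^i$ with $\nu^i(B)>0$, a test $\tau$ and a constant $C$ such that
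\begin{equation}\label{eq:poincare}
\int_B|\varphi|^p\,d\nu^i\le C\big(D(\varphi)+\|\varphi\|_\tau\big)\qquad\text{for all }\varphi:\Y^i\to[-1,1].
\end{equation}
\end{theorem}

The definition of hidden coins concerns only functions of modulus one. We need an inequality for small functions, because a team with $K$ values of common randomness produces biases that can be as small as $K^{-1/2}$. Letting $p$ approach $1$ gives the sharp exponent.

The proof of Theorem~\ref{thm:poincare} builds a coin from functions that violate \eqref{eq:poincare}. These may have their mass on rare large values, so they cannot simply be rescaled and truncated. We first patch them together by an exhaustion argument, in the spirit of Marrakchi's proof that strong ergodicity implies local spectral gap \cite{Mar}, using a coupling familiar from correlated sampling \cite{Hol}. We then add them with $p$-stable coefficients, a device from factorization theory \cite{Mau}. This gives bits that are partly unpredictable. Finally we hash many such bits, as in privacy amplification \cite{BBR}, with a decoding argument of Goldreich--Levin type \cite{GL}.

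\subsection{Existence of symmetric equilibria without common randomness.}

For general-sum games we use a condition of Milgrom--Weber type \cite{MW}. It concerns only the dependence between the two teams.

\begin{assumption}\label{as:ac}
For every $n$, the law of $(y^1_{1:n},y^2_{1:n})$ is absolutely continuous with respect to the product of the laws of $y^1_{1:n}$ and $y^2_{1:n}$.
\end{assumption}

The following replacement for \cite[Theorem 3]{SSY} is proved in Appendix~\ref{app:exist}.

\begin{theorem}\label{thm:exist}
Fix an IS.
\begin{enumerate}[label=(\roman*)]
\item The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Both teams have hidden coins.
\item Every zero-sum game has a symmetric private $\epsilon$-NE for \PI, for every $\epsilon>0$.
\item Every zero-sum game has a private $\epsilon$-NE for \PN, for every $\epsilon>0$ and all sufficiently large $N$.
\end{enumerate}
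\item Under Assumption~\ref{as:ac}, the words ``zero-sum'' can be deleted from (b) and (c). Moreover, team $i$ then has hidden coins if and only if there are $f_m:\Y^i\to\{\pm1\}$ with $D(f_m)\to0$ and $f_m\to0$ weakly in $L^2(\nu^i)$.
\item On every IS, some Lipschitz zero-sum game has no exact symmetric private NE for \PI.
\end{enumerate}
\end{theorem}

\subsection{Two classes of information structures.}

In \cite{SSY}, each $W^i(\cdot|\omega)$ has a bounded density with respect to a fixed probability measure. The next theorem, proved in Appendix~\ref{app:dom}, does not need boundedness. Its first assertion is a standard application of Glicksberg's theorem; compare \cite{HY,LL}.

\begin{theorem}\label{thm:dom}
Suppose that there are probability measures $Q^i$ with $W^i(\cdot|\omega)\ll Q^i$ for all $\omega$ and $i=1,2$. Then every game has a symmetric NE for \PI\ with common randomness. Neither team has hidden coins, so $\kappa^1=\kappa^2=2$.
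\end{theorem}

Both values of $\kappa^i$ occur in the following family. The proof is in Appendix~\ref{app:bits}.

\begin{theorem}\label{thm:bits}
Let $\omega_0$ be uniform on $\{\pm1\}^{\mathbb N}$. Suppose that each DM of team $i$ observes $\omega_0$ with coordinate $l$ flipped with probability $p^i_l\in[0,\frac12]$, all flips being independent. Then team $i$ has hidden coins if and only if
\begin{equation}\label{eq:bits}
\sum_{l:\ p^j_l>Lp^i_l}p^j_l=\infty\qquad\text{for every }L\ge1.
\end{equation}
\end{theorem}

For instance, let $p^1_l=\frac12l^{-a}$ and $p^2_l=\frac12l^{-b}$ with $a,b\ge0$. Then $\kappa^1=0$ if $a>b$ and $b\le1$, and $\kappa^1=2$ otherwise.

As a second instance, let $p^i_l=1/(l+1)$ for $l\equiv i\pmod 2$ and $p^i_l=\frac12$ for the other $l$. The two teams then have independent observations, and both satisfy \eqref{eq:bits}. By Theorem~\ref{thm:exist}, every game on this IS has symmetric private approximate equilibria, although every observed bit is noisy.

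\section{Conclusion.}

In static games between two large teams with conditionally i.i.d.\ observations, the worst-case need for common randomness is decided by whether the team has hidden coins. The exponent is $0$ if it does and $2$ if it does not. The value $2$ is a supremum over Lipschitz games of growing dimension, and we do not claim that a single game attains it. We have not classified dynamic information structures, and we make no claim about the existence of general-sum equilibria when Assumption~\ref{as:ac} fails.

\section{Appendix.}

Throughout, $\|c\|$ is a bound for $|c^1|$ and $|c^2|$.

\subsection{Proof of Lemma \ref{lem:red}.}\label{app:red}

Let $(\phi_m)_{m\ge1}$ be dense in the unit ball of $C(\U^i)$, and metrize $\mathcal P(\U^i)$ by
\[
\rho(\mu,\mu'):=\sum_m2^{-m}\Big|\int\phi_m\,d(\mu-\mu')\Big|.
\]
Let $w(\omega,s)$ be the largest change in $\bar c^{\,1}(\omega,\cdot,\cdot)$ or $\bar c^{\,2}(\omega,\cdot,\cdot)$ when each measure moves by at most $s$. It is bounded and measurable, and it decreases to $0$ as $s\downarrow0$ by uniform continuity.

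Given $(\omega_0,z^1,z^2)$, the actions are independent. The empirical measure $\hat\mu^i$ of team $i$ has conditional mean $\bar\mu^i:=\mu_{\bar\gamma}(\omega_0)$, where $\bar\gamma=N_i^{-1}\sum_k\gamma^i_{k,z^i}$. A variance computation gives $\E\rho(\hat\mu^i,\bar\mu^i)\le N^{-1/2}$. By Markov's inequality we may take
\[
\delta_N=\E\,w(\omega_0,N^{-1/4})+4\|c\|N^{-1/4}.
\]
In a Lipschitz game, the same variance computation shows that replacing $\Xi^\ell(\hat\mu^\ell)$ by $\Xi^\ell(\bar\mu^\ell)$ inside $c^i$, for $\ell=1,2$, changes the expected cost by $O(N^{-1/2})$. After this replacement the conditional expected cost is exactly $\bar c^{\,i}(\omega_0,\bar\mu^1,\bar\mu^2)$.

It follows that $J^i_\infty=V^i$ on symmetric profiles. It also follows that, against any $\pi^j$, the optimal cost of team $i$ in \PN\ is within $\delta_N$ of $\inf_{\gamma\in\Gamma^i}V^i(\gamma,\bar\pi^j)$. These two facts and the main estimate give (i) and (ii). \qed

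\subsection{Proof of Theorem \ref{thm:law} (i) and (iii).}\label{app:upper}

We first record an approximation lemma. A \emph{monomial} is a function $\mu\mapsto\prod_{k=1}^n\int\phi_k\,d\mu$ with each $\phi_k$ continuous and $|\phi_k|\le1$. On a product of two spaces of measures, a monomial is a product of one such function for each factor.

\begin{lemma}\label{lem:poly}
Let $S$ be $\mathcal P(\U^j)$ or $\mathcal P(\U^1)\times\mathcal P(\U^2)$. Let $F(\omega,s)$ be bounded, measurable in $\omega$ and continuous in $s\in S$. For every $\delta>0$ there are finitely many bounded functions $h_a$ and monomials $P_a$ such that
\[
\E\sup_{s\in S}\Big|F(\omega_0,s)-\sum_ah_a(\omega_0)P_a(s)\Big|\le\delta.
\]
\end{lemma}

\begin{proof}
The map $\omega\mapsto F(\omega,\cdot)$ is bounded and measurable into the separable space $C(S)$. It is therefore an $L^1$ limit of simple functions. The span of the monomials is dense in $C(S)$ by the Stone--Weierstrass theorem.
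\end{proof}

Adding factors with $\phi_k=1$, we may give all the monomials the same degree. Note also that, for $\beta\in\Gamma^j$,
\begin{equation}\label{eq:mono}
\int\phi\,d\mu_\beta(\omega)=T_jg(\omega),\qquad g(y):=\int\phi(u)\,\beta(du|y).
\end{equation}

For symmetric policies of team $i$, define
\[
\dist(\pi^i,\tilde\pi^i):=\max_{\ell=1,2}\ \sup_{\beta\in\Gamma^j}\big|V^\ell(\pi^i,\beta)-V^\ell(\tilde\pi^i,\beta)\big|.
\]
Suppose that this is at most $\delta$. By Lemma~\ref{lem:red}(i), replacing $\pi^i$ by $\tilde\pi^i$ turns a symmetric $\epsilon$-NE into an $(\epsilon+2\delta)$-NE, and it changes the costs by at most $\delta$. It therefore suffices to approximate $\pi^i$ in $\dist$.

\medskip\noindent\emph{Step 1: sampling.}
Let $\pi^i=(z,\gamma_z)$, and draw independent copies $z_1,\dots,z_K$ of $z$. Let $\pi^i_K$ choose uniformly among $\gamma_{z_1},\dots,\gamma_{z_K}$. Then $\dist(\pi^i,\pi^i_K)$ is at most
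\begin{equation}\label{eq:sample}
\sum_{\ell=1}^2\int\sup_{\mu\in\mathcal P(\U^j)}\Big|\frac1K\sum_{a=1}^K\bar c^{\,\ell}(\omega,\mu_{\gamma_{z_a}}(\omega),\mu)-\E_z\,\bar c^{\,\ell}(\omega,\mu_{\gamma_z}(\omega),\mu)\Big|\,\Prob^0(d\omega).
\end{equation}
The expectation of \eqref{eq:sample} tends to $0$, by the law of large numbers in $C(\mathcal P(\U^j))$ for each $\omega$ and dominated convergence.

Now let the game be Lipschitz. For fixed $\omega$, the supremum in \eqref{eq:sample} is bounded by that of an empirical process indexed by $\xi^j$ if $\ell=i$, and by $(u,\xi^j)$ if $\ell=j$. The summands are bounded and Lipschitz in the index, which ranges over a bounded Euclidean set. For such a class the expected supremum is at most $CK^{-1/2}$, where $C$ depends only on the bound, the Lipschitz constant and the index set \cite[Example 19.7 and Corollary 19.35]{vdV}. Some realization of the sample satisfies the same bound. Together with Lemma~\ref{lem:red}, this proves (iii).

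\medskip\noindent\emph{Step 2: midpoints.}
Suppose that team $i$ has hidden coins, and let $\gamma,\gamma'\in\Gamma^i$. For $f:\Y^i\to\{\pm1\}$, let $\gamma_f$ equal $\gamma$ on $\{f=1\}$ and $\gamma'$ elsewhere. Put $a=T_if$. At every $\omega$ we have $\rho(\mu_{\gamma_f},\mu_\gamma)\le1-a$ and $\rho(\mu_{\gamma_f},\mu_{\gamma'})\le1+a$. Hence, for every $\mu$,
\[
\Big|\bar c^{\,\ell}(\omega,\mu_{\gamma_f},\mu)-\frac{1+a}2\bar c^{\,\ell}(\omega,\mu_\gamma,\mu)-\frac{1-a}2\bar c^{\,\ell}(\omega,\mu_{\gamma'},\mu)\Big|\le w(\omega,1-|a|)+\|c\|(1-|a|).
\]
By \eqref{eq:Df}, $\E(1-|a|)\le D(f)$. The expectation of the right side therefore tends to $0$ with $D(f)$. Up to this error,
\[
V^\ell(\gamma_f,\beta)-\tfrac12V^\ell(\gamma,\beta)-\tfrac12V^\ell(\gamma',\beta)
\quad\text{equals}\quad\tfrac12\E\big[a(\omega_0)F^\ell(\omega_0,\mu_\beta(\omega_0))\big],
\]
where $F^\ell(\omega,\mu):=\bar c^{\,\ell}(\omega,\mu_\gamma(\omega),\mu)-\bar c^{\,\ell}(\omega,\mu_{\gamma'}(\omega),\mu)$.

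By Lemma~\ref{lem:poly} and \eqref{eq:mono}, for each $\delta>0$ there are a test $\tau$ and a constant $A$ such that the last expectation has modulus at most $\delta+A\|f\|_\tau$, for all $f$, $\beta$ and $\ell$. We can thus choose $f$ so that $\gamma_f$ is arbitrarily close in $\dist$ to the fair mixture of $\gamma$ and $\gamma'$.

Consider the set $\{(V^1(\gamma,\cdot),V^2(\gamma,\cdot)):\gamma\in\Gamma^i\}$ with the uniform norm. We have shown that its closure contains the midpoint of any two of its points, so the closure is convex. By Step 1, the closure contains $(V^1(\pi^i,\cdot),V^2(\pi^i,\cdot))$ for every symmetric $\pi^i$. This proves (i). \qed

\subsection{Proof of Theorem \ref{thm:poincare}.}\label{app:poincare}

Write $y=y^i_1$, $y'=y^i_2$, $\nu=\nu^i$ and $T=T_i$. Inequality \eqref{eq:poincare} rules out hidden coins, since its left side equals $\nu(B)$ when $|\varphi|=1$. For the converse, assume that \eqref{eq:poincare} fails for every $(B,\tau,C)$. We construct hidden coins in four steps.

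\medskip\noindent\emph{Step 1: localization.}
We claim that for every $\chi:\Y^i\to[0,1]$ with $\int\chi\,d\nu>0$, every test $\tau$ and every $\eta>0$, there is $\varphi:\Y^i\to[-1,1]$ with
\begin{equation}\label{eq:viol}
D(\varphi)+\|\chi\varphi\|_\tau<\eta\int|\chi\varphi|^p\,d\nu.
\end{equation}
Let $\tau=(\mathcal H,n)$ and $\tau'=(\{h\,T\chi:h\in\mathcal H\},n)$. By conditional independence,
\[
\E[\chi(y)\varphi(y')t(\omega_0)]=\E[\varphi(y')\,T\chi(\omega_0)\,t(\omega_0)].
\]
Hence $\|\chi\varphi\|_\tau\le D(\varphi)+\|\varphi\|_{\tau'}$. If \eqref{eq:viol} failed for all $\varphi$, then \eqref{eq:poincare} would hold with the test $\tau'$ and with $B=\{\chi>s\}$ for a small $s>0$. This proves the claim.

\medskip\noindent\emph{Step 2: exhaustion.}
Fix $\tau$ and $\eta\in(0,1)$, and set $s_0\equiv1$. As long as $\int s_{l-1}\,d\nu>\eta$, put $\chi_l=s_{l-1}^{1/p}$. Among the functions satisfying \eqref{eq:viol} with $\chi=\chi_l$, choose $\varphi_l$ whose \emph{gain} $\int|\chi_l\varphi_l|^p\,d\nu$ is at least half the supremum of the possible gains. Put
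\[
\zeta_l:=\chi_l\varphi_l,\qquad s_l:=s_{l-1}(1-|\varphi_l|^p)=s_{l-1}-|\zeta_l|^p.
\]
The gains sum to at most $1$.

This procedure stops. Otherwise $\chi_l$ decreases to some $\chi$ with $\int\chi^p\,d\nu\ge\eta$. Take $\varphi$ satisfying \eqref{eq:viol} for this $\chi$. For fixed $\varphi$, both sides of \eqref{eq:viol} are continuous in $\chi$ for the $L^1(\nu)$ norm. So $\varphi$ is an admissible choice at every late stage, with gain at least $\int|\chi\varphi|^p\,d\nu>0$. This contradicts the summability of the gains.

Let $s$ be the final function $s_l$. We have finitely many $\zeta_l$ with
\begin{equation}\label{eq:cover}
\sum_l|\zeta_l|^p=1-s\le1,\qquad\int s\,d\nu\le\eta,\qquad\sum_l\big(D(\varphi_l)+\|\zeta_l\|_\tau\big)\le\eta.
\end{equation}
We also claim that
\begin{equation}\label{eq:agree}
\E\sum_l|\zeta_l(y)-\zeta_l(y')|^p\le8\eta.
\end{equation}
For a given $y$, consider independent trials whose $l$th outcome is $+$, $-$ or $0$, with probabilities $\varphi_l^+(y)^p$, $\varphi_l^-(y)^p$ and $1-|\varphi_l(y)|^p$. The first nonzero outcome occurs at trial $l$ and has sign $\pm$ with probability $\zeta_l^\pm(y)^p$. The laws of the $l$th trial at $y$ and at $y'$ can be coupled to differ with probability at most $p|\varphi_l(y)-\varphi_l(y')|$. Therefore
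\[
\sum_{l,\pm}\big|\zeta_l^\pm(y)^p-\zeta_l^\pm(y')^p\big|\le2p\sum_l|\varphi_l(y)-\varphi_l(y')|.
\]
For $a,b\ge0$ we have $|a-b|^p\le|a^p-b^p|$ and $(a+b)^p\le2^{p-1}(a^p+b^p)$. Since $2^pp\le8$, the claim follows from \eqref{eq:cover}.

\medskip\noindent\emph{Step 3: stable sums.}
Fix $q\in(1,p)$. Let $\theta,\theta_1,\theta_2,\dots$ be i.i.d.\ with characteristic function $e^{-|x|^p}$. The moments $m_1=\E|\theta|$ and $m_q=\E|\theta|^q$ are finite. The density of $\theta$ is at most $1/2$, and $\sum_la_l\theta_l$ has the law of $(\sum_l|a_l|^p)^{1/p}\theta$.

Put $F=\sum_l\theta_l\zeta_l$. By \eqref{eq:cover}, \eqref{eq:agree} and Jensen's inequality,
\[
\E_\theta\int|F|^q\,d\nu\le m_q,\qquad\E_\theta\|F\|_\tau\le m_1\eta,\qquad\E_\theta D(F)\le m_1(8\eta)^{1/p}.
\]
For every $\lambda>0$ we also have
\[
\E_\theta\,\nu(|F|\le\lambda)\le\nu(s>\tfrac12)+\Prob(|\theta|\le2\lambda)\le2\eta+2\lambda.
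\]
Set $\sgn0=1$. If $F(y)$ and $F(y')$ have different signs, then $|F(y)|\le\eta^{1/4}$ or $|F(y)-F(y')|>\eta^{1/4}$. The probability of different signs, averaged over the $\theta_l$, therefore tends to $0$ with $\eta$.

Take the parameter of Step 2 small enough, and apply Markov's inequality four times, each time with failure probability at most $1/5$. With $M:=5m_q$ we obtain the following statement. \emph{For every test $\tau$ and all $\lambda,\eta>0$, there is a bounded function $F$ with}
\begin{equation}\label{eq:weak}
\int|F|^q\,d\nu\le M,\quad\nu(|F|\le\lambda)\le20\lambda,\quad\|F\|_\tau\le\eta,\quad\Prob\big(\sgn F(y)\ne\sgn F(y')\big)\le\eta.
\end{equation}
The constant $M$ does not depend on $\tau$, $\lambda$ or $\eta$.

\medskip\noindent\emph{Step 4: hashing.}
Fix a test $\tau=(\mathcal H,n)$ and $\delta\in(0,1)$, and put $\lambda=\delta^2/40$. Choose first an integer $L$ and then $\eta>0$ such that
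\begin{equation}\label{eq:param}
\frac{L\delta^4}{80}-(LM)^{1/q}>1,\qquad2L\eta\le\delta,\qquad L2^L\big(\eta+M^{1/q}(L\eta)^{1-1/q}\big)\le1.
\end{equation}
We choose $F_1,\dots,F_L$ in turn. For $x\in\{\pm1\}^L$, let
\[
A_{x,l}:=\{\sgn F_m=x_m\text{ for all }m<l\}\subseteq\Y^i.
\]
Let $F_l$ satisfy \eqref{eq:weak} for the test
\[
\tau_l:=\big(\{h\,h'\,T1_{A_{x,l}}:\ h,h'\in\mathcal H,\ x\in\{\pm1\}^L\},\ 2n\big).
\]
Put $X=(\sgn F_1,\dots,\sgn F_L)$. Then $\Prob(X(y)\ne X(y'))\le L\eta$, so $D(r\circ X)\le\delta$ for every map $r:\{\pm1\}^L\to\{\pm1\}$. It remains to find one such $r$ with $\|r\circ X\|_\tau\le\delta$.

Suppose that there is none. For each $r$, choose $t_r\in\mathcal T_\tau$ with $\E[r(X(y))\,t_r(\omega_0)]>\delta$. Let $\E_r$ denote the average over all $r$, and define
\[
R_x(\omega):=\big(\E_r[r(x)\,t_r(\omega)]\big)^2.
\]
The functions $r\mapsto r(x)$ are orthonormal. Bessel's inequality and Jensen's inequality give, respectively,
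\begin{equation}\label{eq:guess}
\sum_xR_x\le1,\qquad\E\,R_{X(y)}(\omega_0)\ge\delta^2.
\end{equation}
Let $S_x:=\sum_lx_lF_l1_{A_{x,l}}$. We estimate
\[
Z:=\E\sum_xR_x(\omega_0)S_x(y)
\]
in two ways.

First, $R_x\,T1_{A_{x,l}}$ is an average of elements of $\mathcal T_{\tau_l}$. Hence
\[
\big|\E[F_l(y)\,1_{A_{x,l}}(y')\,R_x(\omega_0)]\big|\le\eta.
\]
By H\"older's inequality, replacing $y'$ by $y$ changes this expectation by at most $M^{1/q}(L\eta)^{1-1/q}$. Summing over $x$ and $l$ and using \eqref{eq:param}, we get $Z\le1$.

Second, $S_{X(y)}(y)=\sum_l|F_l(y)|$. For any other $x$, the terms of $S_x(y)$ are nonnegative before the first index where $x$ differs from $X(y)$, and they vanish after that index. So $S_x(y)\ge-\max_l|F_l(y)|$ for every $x$. By \eqref{eq:guess} and \eqref{eq:weak},
\begin{align*}
Z&\ge\sum_l\E\big[R_{X(y)}(\omega_0)\,|F_l(y)|\big]-\E\max_l|F_l(y)|\\
&\ge L\lambda(\delta^2-20\lambda)-(LM)^{1/q}=\frac{L\delta^4}{80}-(LM)^{1/q}>1.
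\end{align*}
This is a contradiction. Thus some $f=r\circ X$ satisfies $D(f)+\|f\|_\tau\le2\delta$. \qed

\subsection{Proof of Theorem \ref{thm:law} (ii).}\label{app:lower}

We first construct one Lipschitz function that detects atoms at every scale. The construction uses the fourth moment method \cite{Ber}.

\begin{lemma}\label{lem:G}
For each $d\ge1$ there are a Lipschitz function $G$ on $[0,1]^d\times[0,1]^{8d+1}$ and finite sets $\mathcal V_b\subset[0,1]^{8d+1}$, for $b=2,4,8,\dots$, with the following properties. We have $\int G(m,v)\,dm=0$ for all $v$, and $|G(m,v)|\le1$ for $v\in\mathcal V_b$. If $\Lambda$ is a probability measure on $[0,1]^d$ whose squared atom masses sum to at least $\sigma^2$, then
\[
\frac1{|\mathcal V_b|}\sum_{v\in\mathcal V_b}\Big|\int G(m,v)\,\Lambda(dm)\Big|\ge\frac{2^{-d/2}\sigma-b^{-d/2}}{\sqrt3\,b}.
\]
\end{lemma}

\begin{proof}
For $x$ in the grid $\{0,1/b,\dots,1\}^d$, let $\psi_x(m)=\prod_{l=1}^d(1-b|m_l-x_l|)^+$. These functions sum to $1$, and at most $2^d$ of them are nonzero at any point. Hence $\sum_x\psi_x^2\ge2^{-d}$. The numbers $\lambda_x=\int\psi_x\,dm$ sum to $1$ and are at most $b^{-d}$, so $\|\lambda\|_2\le b^{-d/2}$.

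Embed the grid in the field with $b^{2d}$ elements, and fix a nonzero $\mathbb F_2$-linear functional on this field. Index the $b^{8d}$ polynomials of degree at most $3$ by the points of
\[
\mathcal V_b:=\{1/b\}\times\{0,1/b,\dots,(b-1)/b\}^{8d}.
\]
Let $r_x(v)\in\{\pm1\}$ be the sign obtained by evaluating the polynomial $v$ at $x$ and applying the functional. When $v$ is uniform on $\mathcal V_b$, these signs are uniform and $4$-wise independent. For $v\in\mathcal V_b$, set
\[
G(m,v):=\frac1b\sum_xr_x(v)\big(\psi_x(m)-\lambda_x\big).
\]
Then $|G(m,v)|\le2/b$, and $G$ is Lipschitz in $m$ with a constant depending only on $d$. Each point of $\mathcal V_b$ is at distance at least $1/(2b)$ from every other point of $\bigcup_{b'}\mathcal V_{b'}$. So $G$ is jointly Lipschitz on $[0,1]^d\times\bigcup_{b'}\mathcal V_{b'}$. Extend it to a Lipschitz function on the whole cube, and then subtract $\int G(m,v)\,dm$. The subtraction does not change the values already defined.

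Finally, put $a_x=\int\psi_x\,d\Lambda$. Then
\[
\|a\|_2^2=\iint\sum_x\psi_x(m)\psi_x(m')\,\Lambda(dm)\Lambda(dm')\ge2^{-d}\sigma^2.
\]
The variable $Z=\sum_xr_x(v)(a_x-\lambda_x)$ satisfies $\E Z^2=\|a-\lambda\|_2^2$ and $\E Z^4\le3(\E Z^2)^2$. H\"older's inequality gives $\E|Z|\ge\|a-\lambda\|_2/\sqrt3$, and the lemma follows.
\end{proof}

\noindent\emph{Step 1: the game.}
We may assume that $i=1$. Choose $p\in(1,2)$ and an integer $d$ with $p(1+2/d)\le2/\alpha$. Take $B$ and $\tau=(\mathcal H,n)$ from Theorem~\ref{thm:poincare}, and $G$ from Lemma~\ref{lem:G}. Let
\[
\U^1=[0,1]^d,\qquad\U^2=[0,1]^{8d+1}\times[-1,1]^{\mathcal H}\times[-1,1]^n,
\]
and let both $\Xi^1$ and $\Xi^2$ be the mean. Write $\xi^1=m$ and $\xi^2=(v,e,x)$, and define
\[
\Phi:=G(m,v)\Big(\sum_{h\in\mathcal H}e_hh(\omega)\Big)\prod_{k=1}^nx_k,\qquad c^1:=|u-m|+\Phi,\qquad c^2:=-\Phi.
\]
This game is Lipschitz. Below, $C$ denotes constants that depend only on the game and on the data in \eqref{eq:poincare}.

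For a symmetric policy $\pi^1=(z,\gamma_z)$, let $\bar u_z(y)$ be the mean of $\gamma_z(\cdot|y)$. Put $m_z=T_1\bar u_z$ and $\Delta(\pi^1)=\E|u^1_1-m_z(\omega_0)|$. Then
\[
V^1=\Delta(\pi^1)+S,\qquad V^2=-S,
\]
where $S=S(\pi^1,\pi^2)$ is the expectation of $\Phi$ at the limiting means.

Let $\pi^\circ$ be the policy in which $z$ is uniform on $[0,1]^d$ and all DMs play $z$. It has $\Delta=0$, and $S=0$ against every symmetric policy. Let $\beta^\circ$ play a constant action with $e=0$, so that $S(\cdot,\beta^\circ)=0$. By Lemma~\ref{lem:red}(i), the profile $(\pi^\circ,\beta^\circ)$ is a symmetric NE.

\medskip\noindent\emph{Step 2: consequences of equilibrium.}
Let $(\pi^1,\pi^2)$ be a symmetric $\epsilon$-NE for \PI. The deviation to $\pi^\circ$ shows that $\Delta(\pi^1)+S(\pi^1,\pi^2)\le\epsilon$. The deviations of team 2 show that $S(\pi^1,\beta)\le S(\pi^1,\pi^2)+\epsilon$ for all $\beta\in\Gamma^2$. Adding these inequalities, and using $\beta^\circ$ and $\Delta\ge0$, we get
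\begin{equation}\label{eq:twoeps}
\Delta(\pi^1)\le2\epsilon,\qquad S(\pi^1,\beta)\le2\epsilon\quad\text{for all }\beta\in\Gamma^2.
\end{equation}
For $v\in\mathcal V_b$, define
\[
\varphi_v(y):=\E_z\,G(\bar u_z(y),v),\qquad\tilde\varphi_v(\omega):=\E_z\,G(m_z(\omega),v).
\]
By Jensen's inequality and the Lipschitz property of $G$,
\[
\E|\varphi_v(y^1_1)-\tilde\varphi_v(\omega_0)|\le C\Delta(\pi^1)\le C\epsilon.
\]
In particular, $D(\varphi_v)\le C\epsilon$.

Now let $t=h\prod_kT_2g_k\in\mathcal T_\tau$. Let $\beta$ play, on observing $y$, the action whose components are $v$, the unit vector at $h$, and $(g_1(y),\dots,g_n(y))$. Then $S(\pi^1,\beta)=\E[\tilde\varphi_v(\omega_0)t(\omega_0)]$. By \eqref{eq:twoeps}, it follows that $\|\varphi_v\|_\tau\le C\epsilon$. Inequality \eqref{eq:poincare} now gives
\begin{equation}\label{eq:small}
\int_B|\varphi_v|^p\,d\nu^1\le C\epsilon\qquad\text{for all $b$ and all }v\in\mathcal V_b.
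\end{equation}

\medskip\noindent\emph{Step 3: the lower bound.}
Let $\sigma^2=\coll(\pi^1)$. We may assume that $\sigma>0$. For each $y$, the squared atom masses of the law of $\bar u_z(y)$ sum to at least $\sigma^2$. Let $b$ be the power of $2$ in $[8\sigma^{-2/d},16\sigma^{-2/d})$. Then $b^{-d/2}\le2^{-d/2}\sigma/2$.

By Lemma~\ref{lem:G} and Jensen's inequality, for every $y$ the average of $|\varphi_v(y)|^p$ over $v\in\mathcal V_b$ is at least $C^{-1}\sigma^{p(1+2/d)}$. Comparing with \eqref{eq:small}, we obtain
\[
\sigma^{2/\alpha}\le\sigma^{p(1+2/d)}\le C\epsilon.
\]
This is the bound for \PI. The bound for \PN\ follows from Lemma~\ref{lem:red}(ii), because $\bar\pi^1$ has the same common randomness as $\pi^1$. \qed

\subsection{Proof of Theorem \ref{thm:exist}.}\label{app:exist}

\emph{Part (i).} By Lemma~\ref{lem:red}, the conclusions of (b) and (c) are equivalent for each individual game.

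Suppose that one team, say team 1, does not have hidden coins. In the game of Appendix~\ref{app:lower}, append to $\Xi^1(\mu)$ the weakly continuous coordinate $\int|u-m|\,\mu(du)$, where $m$ is the mean of $\mu$. Subtract this coordinate from $c^2$. The new game is zero-sum. It has the same symmetric $\epsilon$-NE for \PI, because the subtracted term does not depend on the policy of team 2. Private policies have $\coll=1$, so Theorem~\ref{thm:law}(ii) shows that (b) fails.

Now assume (a). By Theorem~\ref{thm:law}(i), applied to each team in turn, it suffices to find symmetric $\epsilon$-NE with common randomness. By Lemma~\ref{lem:poly} and \eqref{eq:mono}, $V^1$ is uniformly within any prescribed $\delta$ of a function $\langle A_1(\gamma^1),A_2(\gamma^2)\rangle$. Here $A_1$ and $A_2$ are bounded maps into a Hilbert space $L^2(\Prob^0;\mathbb R^a)$ for some finite $a$.

The closed convex hulls of the ranges of $A_1$ and $A_2$ are weakly compact. The inner product is bilinear and separately weakly continuous, so it has a saddle point on these hulls by Sion's theorem \cite{Sion}. Approximating the two components in norm by finite convex combinations gives finitely supported symmetric policies. By Lemma~\ref{lem:red}(i), they form an $\epsilon$-NE when $\delta$ and the approximation errors are small enough.

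\medskip\noindent\emph{Part (ii).} Let $\nu^i_n$ be the law of $y^i_{1:n}$. By Assumption~\ref{as:ac}, for every bounded $h$ there is $\varrho_h\in L^1(\nu^1_n\otimes\nu^2_n)$ such that
\begin{equation}\label{eq:density}
\E\big[h(\omega_0)\,g^1(y^1_{1:n})\,g^2(y^2_{1:n})\big]=\iint\varrho_h\,g^1g^2\,d\nu^1_n\,d\nu^2_n
\end{equation}
for all bounded $g^1,g^2$. We can approximate $\varrho_h$ in $L^1$ by finite sums of products of a bounded function of $y^1_{1:n}$ and a bounded function of $y^2_{1:n}$.

Together with Lemma~\ref{lem:poly} and \eqref{eq:mono}, this shows that $V^1$ and $V^2$ are uniform limits of finite sums $\sum_sa_s(\gamma^1)b_s(\gamma^2)$ with $a_s$ and $b_s$ bounded. Hence $\Gamma^1$ and $\Gamma^2$ have finite $\epsilon$-nets for $\dist$. A mixed NE of the finite game played on these nets is a symmetric $\epsilon$-NE. Under (a), Theorem~\ref{thm:law}(i) removes its common randomness. This proves the first assertion.

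Next, suppose that $f_m\to0$ weakly and $D(f_m)\to0$. Apply \eqref{eq:density} with $g^i=f_m(y^i_1)$, and use the same approximation of $\varrho_h$. The integral tends to $0$ uniformly over $|g^j|\le1$. Thus $\|f_m\|_\tau\to0$ for every test $\tau$, and team $i$ has hidden coins.

Conversely, suppose that team $i$ has hidden coins. Let $\psi_1,\psi_2,\dots$ be bounded by $1$ and have dense span in $L^2(\nu^i)$. For $\tau_m=(\{T_i\psi_1,\dots,T_i\psi_m\},1)$, choose $f_m$ with $D(f_m)+\|f_m\|_{\tau_m}\le1/m$. For $l\le m$,
\[
\Big|\int f_m\psi_l\,d\nu^i\Big|\le D(f_m)+\big|\E[f_m(y^i_2)\psi_l(y^i_1)]\big|\le1/m.
\]
Hence $f_m\to0$ weakly.

\medskip\noindent\emph{Part (iii).} Let $(h_l)_{l\ge1}$ list the functions $\pm1_E$, where $E$ ranges over a countable algebra generating the Borel sets of $\Omega_0$. Let $a_l(s)$ be the distance from $s$ to the complement of the interval $(2^{-l},2^{-l+1})$. Take $\U^1=[-1,1]$ and $\U^2=[0,1]$, let both $\Xi^i$ be the mean, and put
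\[
c^1=-c^2=1-(\xi^1)^2+\xi^1\sum_la_l(\xi^2)h_l(\omega).
\]
This game is Lipschitz. Team 1 obtains cost $0$ against every symmetric policy by playing a common fair sign.

Suppose that $(\gamma,\pi^2)$ is a symmetric NE with $\gamma$ private. Then $V^1(\gamma,\beta)\le V^1(\gamma,\pi^2)\le0$ for all $\beta\in\Gamma^2$. Let $m(\omega)$ be the mean of $\mu_\gamma(\omega)$. The constant action $0$ of team 2 shows that $m^2=1$ almost surely. A constant action in the $l$th interval then shows that $\E[m\,h_l]\le0$. This holds for every $l$, so $m=0$ almost surely, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:dom}.}\label{app:dom}

Identify kernels that agree $Q^i$-almost everywhere. Give $\Gamma^i$ the weakest topology for which
\[
\gamma\mapsto\iint\psi(y)\phi(u)\,\gamma(du|y)\,Q^i(dy)
\]
is continuous for all $\psi\in L^1(Q^i)$ and $\phi\in C(\U^i)$. This space of Young measures is compact and metrizable; see \cite{Bal}. Taking for $\psi$ the density of $W^i(\cdot|\omega)$ shows that $\gamma\mapsto\mu_\gamma(\omega)$ is continuous for every $\omega$. By dominated convergence, $V^1$ and $V^2$ are jointly continuous.

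A game with compact metric strategy sets and continuous costs has a mixed NE \cite{Gli}. Let $z^i$ be the random kernel of team $i$ in such an equilibrium. Disintegration with a parameter gives a jointly measurable version $\gamma^i_z(du|y)$. By Lemma~\ref{lem:red}(i), this defines a symmetric NE for \PI.

The unit ball of $L^\infty(Q^i)$ is weak$^*$ sequentially compact, and weak$^*$ convergence of $\varphi_m$ implies pointwise convergence of $T_i\varphi_m$. Hence $\{T_i\varphi:|\varphi|\le1\}$ is compact in $L^1(\Prob^0)$. Let $\mathcal H$ be a finite $\frac12$-net of this set, and let $\tau=(\mathcal H,1)$. For $f:\Y^i\to\{\pm1\}$, take $g_1=1$ and the element of $\mathcal H$ nearest to $T_if$. By \eqref{eq:Df},
\[
\|f\|_\tau\ge\E[(T_if)^2]-\tfrac12=\tfrac12-D(f).
\]
So team $i$ does not have hidden coins. \qed

\subsection{Proof of Theorem \ref{thm:bits}.}\label{app:bits}

We may assume that $i=1$. For a finite set $S\subset\mathbb N$, let $\chi_S$ be the product of the coordinates in $S$. Put $|S|_\ell=\sum_{l\in S}p^\ell_l$ and $\lambda^\ell_S=\prod_{l\in S}(1-2p^\ell_l)$. Then
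\[
T_\ell\chi_S=\lambda^\ell_S\chi_S,\qquad1-2|S|_\ell\le\lambda^\ell_S\le e^{-2|S|_\ell}.
\]

\medskip\noindent\emph{Sufficiency.} By \eqref{eq:bits}, there are finite sets $S_m\subseteq\{l:p^2_l>m^2p^1_l\}$ with $m\le|S_m|_2\le m+1$. Then $|S_m|_1\to0$, and so $D(\chi_{S_m})=1-(\lambda^1_{S_m})^2\to0$.

Let $\partial_lF$ be half the change in $F$ when coordinate $l$ is flipped, and define
\[
\mathcal E(F):=\sum_S|S|_2\,\hat F(S)^2=\sum_lp^2_l\,\E[(\partial_lF)^2].
\]
If $|g|\le1$, then $\mathcal E(T_2g)\le\sup_{x\ge0}xe^{-4x}\le1$. For functions bounded by $1$ we have $|\partial_l\prod_kF_k|\le\sum_k|\partial_lF_k|$. Hence $\mathcal E(\prod_{k=1}^nT_2g_k)\le n^2$. For every fixed finite set $R$ and all large $m$, this gives
\[
\Big|\E\Big[T_1\chi_{S_m}\,\chi_R\prod_{k=1}^nT_2g_k\Big]\Big|\le n\,|S_m\triangle R|_2^{-1/2}.
\]
The right side tends to $0$ and does not depend on the $g_k$. The span of the $\chi_R$ is dense in $L^1(\Prob^0)$, so $\|\chi_{S_m}\|_\tau\to0$ for every test $\tau$.

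\medskip\noindent\emph{Necessity.} Suppose that the sum in \eqref{eq:bits} is finite for some $L\ge1$. Choose $I=\{1,\dots,l_0\}$ so that the terms with $l\notin I$ sum to at most $1/8$. Let $f$ take values in $\{\pm1\}$, with $D(f)\le\frac12(1-e^{-1/(2L)})$. Since
\[
D(f)=\sum_S\hat f(S)^2\big(1-(\lambda^1_S)^2\big),
\]
the sets $S$ with $|S|_1\le1/(8L)$ carry at least half of $\sum_S\hat f(S)^2=1$. Each such set has $\lambda^1_S\ge3/4$. It also has $|S\setminus I|_2\le1/4$, and so $\lambda^2_{S\setminus I}\ge1/2$.

Write $f=\sum_{R\subseteq I}\chi_Rf_R$, where $f_R$ is the average of $f\chi_R$ over the coordinates in $I$. Then $|f_R|\le1$, and
\[
\sum_{R\subseteq I}\E\big[T_1f\;\chi_R\;T_2f_R\big]=\sum_S\hat f(S)^2\,\lambda^1_S\,\lambda^2_{S\setminus I}\ge\frac3{16}.
\]
Therefore $\|f\|_\tau\ge3\cdot2^{-l_0-4}$ for the fixed test $\tau=(\{\chi_R:R\subseteq I\},1)$. Team 1 does not have hidden coins. \qed

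\end{document}
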